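# Neural Networks are Robustly Learnable, but Only by Models $n$ Times Larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters a learned predictor needs in order to be adversarially robust. For one-hidden-layer ReLU networks with $W$ parameters on $\mathbb R^n$, we show that $\Omega(nW)$ parameters can be necessary, even though one of the $W$-parameter networks has zero robust risk. This holds for every sample size and for essentially every architecture of the learned predictor, with a perturbation set that is a fixed convex body arbitrarily close to a norm ball. The bound is tight: a majority vote of $2n+1$ networks suffices against every adversary.

## 1 Introduction

Robust classifiers seem to require larger models than accurate ones (Madry et al., 2018). The usual explanation is a lack of expressive power: the small models contain no robust classifier. In this paper we show that larger models can be necessary even when a small robust classifier exists, and we determine how much larger they have to be.

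We work in the model of Montasser, Hanneke, and Srebro (2019). The instance space is $\mathcal X\subseteq\mathbb R^n$, the labels are $\pm1$, and an adversary $\mathcal U$ may replace a test point $x$ by any $z\in\mathcal U(x)\subseteq\mathcal X$. From an i.i.d. sample of a distribution $\mathcal D$, the learner seeks a predictor $g$ whose robust risk
$$
\mathrm R_{\mathcal U}(g;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):g(z)\ne y\big]
$$
is close to the best in a class $\mathcal H$.

Montasser et al. proved that this is possible for every VC class, and they constructed a class for which the learner must leave $\mathcal H$. They asked whether such gaps occur for neural networks. The sample complexity has since been settled: it is no larger than in standard learning (Montasser, 2026; Hanneke and Shaeiri, 2026).

All of these learners output large ensembles. Is that size a real cost of robustness? A proper lower bound cannot answer this, because it leaves open that one extra neuron, or a better architecture, would do. We therefore ask for the smallest number of parameters of *any* family of models in which a robust learner can place its output.

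We allow every *tame* family (Section 2). This covers feed-forward networks, convolutional networks, transformers, decision trees and their ensembles, of any depth and with unbounded weights. Our main results are:

- Let $\mathcal H$ be the one-hidden-layer ReLU networks with $W$ parameters on $\mathbb R^n$. There is an adversary against which no tame family with fewer than $nW/600$ parameters can robustly learn $\mathcal H$, from any amount of data. With $o(nW)$ parameters the robust risk is $\frac12-o(1)$. The adversary can be $\mathcal U(x)=x+K$, for a convex body $K$ arbitrarily close to any given norm ball. It can also be the exact $\ell_\infty$ adversary on a suitable instance space (Theorem 1).
- Every tame class with $W$ parameters on $\mathbb R^n$ is robustly learnable, against every adversary, by majority votes of $2n+1$ of its members. So $(2n+1)W$ parameters always suffice (Theorem 6).

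In standard learning, empirical risk minimization needs only $W$ parameters. The worst-case price of robustness is therefore a factor $\Theta(n)$ in model size, although there is no such price in sample size.

The same factor appears in the law of robustness of Bubeck, Li, and Nagaraj (2021) and Bubeck and Sellke (2021). That law says that smoothly interpolating $m$ noisy points in $\mathbb R^n$ takes about $nm$ parameters, assuming isoperimetry and polynomially bounded weights. Shmalo (2026) and von Berg et al. (2026) give recent extensions. These results, like those of Nakkiran (2019) and Li et al. (2022), show that a small robust model does not *exist*. In our setting it exists and the labels are noiseless, but no learner can be guaranteed to find one. Hanneke and Shaeiri (2026) suggested that aggregation in robust learning is a form of overparameterization. Our two theorems make this quantitative.

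The closest lower bound is due to Montasser (2026). He shows that a learner which accesses an unknown class only through robust empirical risk minimization can need as many oracle calls as the dual VC dimension. That bound does not apply to a learner who knows the class, and it does not prevent distilling the ensemble into a small model. Ours concerns a standard, known class and places no restriction on the algorithm.

Theorem 1 does not cover exact $\ell_p$ balls on all of $\mathbb R^n$. No lower bound that holds for every sample size can cover them, as we explain in Section 6.

## 2 Problem Setup

Write $\sigma(t)=\max\{t,0\}$. Let $\mathcal H_{n,k}$ be the class of predictors
$$
x\mapsto\operatorname{sign}\Big(c_0+\sum_{j=1}^k c_j\,\sigma(\langle w_j,x\rangle+b_j)\Big),\qquad x\in\mathbb R^n .
$$
It has $W=k(n+2)+1$ parameters. A distribution is *robustly realizable* by $\mathcal H$ if some $h\in\mathcal H$ has zero robust risk on it.

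**Definition 1 (Learning by a family).** A family $\mathcal G$ *robustly learns* $\mathcal H$ with respect to $\mathcal U$ if, for all $\varepsilon,\delta\in(0,1)$, there are a sample size $m$ and a learning rule $\mathcal A$ with outputs in $\mathcal G$ such that
$$
\Pr_{S\sim\mathcal D^m}\Big[\mathrm R_{\mathcal U}(\mathcal A(S);\mathcal D)\le\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)+\varepsilon\Big]\ge1-\delta .
$$
In the agnostic setting this must hold for all $\mathcal D$. In the realizable setting it must hold for all robustly realizable $\mathcal D$.

Proper learning is the case $\mathcal G=\mathcal H$. For upper bounds we make the usual measurability assumptions. Our lower bounds use finitely supported distributions.

Counting parameters requires some regularity, since the digits of many real numbers can be interleaved into one. We use the following standard notion.

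**Definition 2 (Tame family).** A family $\{g_\theta:\theta\in\Theta\}$ of predictors on $\mathbb R^n$, with $\Theta\subseteq\mathbb R^P$, is *tame with $P$ parameters* if $\Theta$ and $\{(\theta,x):g_\theta(x)=+1\}$ are definable in an o-minimal expansion of the real field.

In particular, a family is tame if $g_\theta(x)$ is computed from $(\theta,x)$ by a fixed finite circuit of arithmetic operations, comparisons, $\exp$, $\log$ and $\operatorname{erf}$ (Wilkie, 1996; Speissegger, 1999). The circuit may have any size and any number of hard-wired constants.

We use three known facts about definable sets.

**(T1)** (van den Dries, 1998, Chapters 3, 4 and 7.) Semi-algebraic sets are definable, and so is any set described by a first-order formula over definable sets. Definable sets have a dimension with the following properties.

- Projections do not increase it, and a finite union has the largest dimension of its parts.
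- A set with fibers of dimension at most $e$, over a base of dimension at most $e'$, has dimension at most $e+e'$.
- A set of dimension $e$ contains a $C^1$ submanifold of dimension $e$.

Moreover, for each definable family of subsets of $\mathbb R$ there is a number $C$ such that every member with more than $C$ points contains an interval.

**(T2)** (Lion and Speissegger, 2004; van den Dries, 2005.) Let $(G_\theta)_{\theta\in\Theta}$, with $\Theta\subseteq\mathbb R^P$, be a definable family of nonempty compact subsets of a fixed bounded set. Then there is a definable family $(G'_b)_{b\in\Theta'}$ with $\dim\Theta'\le P$ that contains every Hausdorff limit of a sequence of sets $G_\theta$.

**(T3)** (Basu, 2010; Johnson and Laskowski, 2010.) For every tame family $\mathcal H$ on $\mathbb R^n$ there is $B\ge1$ such that any $J\ge1$ members realize at most $(BJ)^n$ patterns $(h_1(z),\dots,h_J(z))$ as $z$ ranges over $\mathbb R^n$.

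## 3 Sometimes No Small Model is a Robust Learner

**Theorem 1.** *Let $n\ge24$, $k\ge10$ and $W=k(n+2)+1$. There is an adversary $\mathcal U$ of each of the following two kinds for which the conclusion below holds.*

*(a) $\mathcal X=\mathbb R^n$ and $\mathcal U(x)=x+K$, where $K$ is compact and convex and $B\subseteq K\subseteq(1+\eta)B$. The norm ball $B$ and the number $\eta\in(0,1)$ may be prescribed arbitrarily.*

*(b) $\mathcal X$ is a subset of $\mathbb R^n$ and $\mathcal U(x)=\{z\in\mathcal X:\|z-x\|_\infty\le1\}$.*

*For every $m\in\mathbb N$, every $\varepsilon>0$, every tame family $\mathcal G$ with $P$ parameters, and every possibly randomized learning rule $\mathcal A$ with outputs in $\mathcal G$, there is a distribution $\mathcal D$ that is robustly realizable by $\mathcal H_{n,k}$ and satisfies*
$$
\mathbb E_{S\sim\mathcal D^m}\,\mathrm R_{\mathcal U}(\mathcal A(S);\mathcal D)\ \ge\ \frac12\Big(1-\frac{600\,P}{nW}\Big)-\varepsilon .
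$$
*In particular, no tame family with fewer than $nW/600$ parameters robustly learns $\mathcal H_{n,k}$, even in the realizable setting.*

The adversary is fixed first. The family $\mathcal G$ may be designed with knowledge of both $\mathcal U$ and $m$.

The idea is as follows. We place $\Theta(W)$ positive points, called *anchors*, and surround each of them with many convex negative sets, called *obstacles*. A network can pass thin neighborhoods of flats of codimension two through all the anchors, at a cost of $O(1)$ parameters per anchor. It can also turn these flats so as to miss the obstacles in any sample.

A predictor that avoids unseen obstacles must confine each anchor in $\Omega(n)$ directions. A dimension count shows that this costs $\Omega(n)$ parameters per anchor, in any architecture.

Throughout this section,
$$
\kappa=\lfloor n/12\rfloor,\qquad q=6\kappa-1,\qquad n'=n-q-5,\qquad k'=\lfloor(k-4)/6\rfloor,\qquad P_0=(\kappa+1)k'n'.
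$$
We have $\kappa+1\ge n/12$, $n'\ge n/3$, $k'\ge k/15$ and $W\le1.1\,kn$. Hence
$$
P_0\ \ge\ kn^2/540\ \ge\ nW/600. \tag{1}
$$

### 3.1 Cones that no small subspace can pierce

The obstacles will be dual to the cones in the next lemma. Alon, Kalai, Matoušek, and Meshulam (2002) constructed large families of convex sets in which any $L$ members have a line transversal, but no line meets many members; see also Cheong, Goaoc, and Holmsen (2024). We need more than this, namely to exclude flats whose dimension is proportional to that of the whole space.

**Lemma 2.** *For all integers $N\ge L\ge1$ there are finite sets $V_1,\dots,V_N\subset\mathbb R^q$, all of whose elements have first coordinate $1$, with the following properties.*

*(i) For every $I\subseteq[N]$ with $|I|=L$, some two-dimensional linear subspace contains an element of $V_i$ for each $i\in I$.*

*(ii) Every linear subspace of dimension at most $\kappa$ meets $\operatorname{conv}(V_i)$ for at most $\kappa(L+q)$ indices $i$.*

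**Proof.** Let $p=2\kappa$, so that $\mathbb R^q=\mathbb R^{2p-1}\times\mathbb R^p$. Choose distinct reals $y_I$, one for each $L$-subset $I$ of $[N]$, and put
$$
\bar b_I=(1,y_I,\dots,y_I^{2p-2}),\qquad b_I=(1,y_I,\dots,y_I^{p-1}),\qquad R_I=\operatorname{span}\{(\bar b_I,0),(0,b_I)\}.
$$
For vectors $\omega_1,\dots,\omega_N\in\mathbb R^p$, to be chosen below, define
$$
V_i=\big\{\big(\bar b_I,\ \langle\omega_i,b_I\rangle\,b_I\big):I\ni i\big\}.
$$
The planes $R_I$ give (i). By the Vandermonde determinant, any $p$ of the vectors $b_I$ are linearly independent, and the sum of any $p$ of the planes $R_I$ is direct.

For (ii), fix a subspace $E$ with $\dim E\le\kappa$. For a nonempty collection $\Sigma$ of $L$-subsets, let $E_\Sigma=E\cap\sum_{I\in\Sigma}R_I$. Call $\Sigma$ *heavy* if $\dim E_\Sigma>\min\{|\Sigma|,p\}$. A heavy collection has fewer than $\kappa$ members.

*Few sets meet all heavy collections.* Take a maximal family of pairwise disjoint heavy collections $\Sigma_1,\Sigma_2,\dots$. We claim that $|\Sigma_1|+\dots+|\Sigma_j|<\kappa$ for every $j$. By induction this sum is less than $2\kappa=p$. So the spaces $E_{\Sigma_1},\dots,E_{\Sigma_j}$ form a direct sum inside $E$, and
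$$
\kappa\ \ge\ \sum_{l\le j}\dim E_{\Sigma_l}\ >\ \sum_{l\le j}|\Sigma_l| .
$$
Thus the union $\Sigma^*$ of the family has fewer than $\kappa$ members. By maximality, it intersects every heavy collection.

*The other collections occur only for exceptional $\omega$.* Let $\operatorname{Bad}(E)$ be the set of $\omega\in\mathbb R^p$ for which there are a collection $\Sigma$ that is not heavy, and positive weights $(c_I)_{I\in\Sigma}$ summing to one, such that
$$
e=(e',e'')=\sum_{I\in\Sigma}c_I\big(\bar b_I,\langle\omega,b_I\rangle b_I\big)\in E .
$$
We show that $\dim\operatorname{Bad}(E)\le p-1$. There are finitely many collections, so we may fix $\Sigma$.

The point $e$ lies in $E_\Sigma$ and has first coordinate $1$. It therefore ranges over a set of dimension at most $\dim E_\Sigma-1$. Also,
$$
e''=M\omega,\qquad\text{where } M=\sum_{I\in\Sigma}c_I\,b_Ib_I^{\mathsf T}.
$$
Every entry of the Hankel matrix $M$ is a coordinate of $e'$, so $e$ determines $M$. Since the weights are positive, $M$ has rank $\min\{|\Sigma|,p\}$. Hence each $e$ confines $\omega$ to an affine space of dimension $p-\min\{|\Sigma|,p\}$. As $\Sigma$ is not heavy, the total dimension is at most $p-1$.

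*Choice of the $\omega_i$.* Describe $E$ by $\kappa$ spanning vectors, that is, by $\kappa q$ real numbers. The relation $\omega\in\operatorname{Bad}(E)$ is then semi-algebraic. Consider the tuples $(\omega_1,\dots,\omega_N)$ for which some $E$ has $\omega_i\in\operatorname{Bad}(E)$ for at least $\kappa q+1$ indices $i$. By (T1), they form a set of dimension at most
$$
\kappa q+pN-(\kappa q+1)<pN .
$$
Choose a tuple outside this set.

Now suppose that $E$ meets $\operatorname{conv}(V_i)$. Write a common point as a convex combination of elements of $V_i$, and let $\Sigma$ be its support. Every member of $\Sigma$ contains $i$. If $\Sigma$ is heavy, then $i$ belongs to a member of $\Sigma^*$, which is true of at most $\kappa L$ indices. Otherwise $\omega_i\in\operatorname{Bad}(E)$, which is true of at most $\kappa q$ indices. ∎

For each $L$, fix sets $V_i$ as in Lemma 2 with $N=L\kappa(L+q)$. Fix also a radius $r\in(0,1/3]$, which will be determined by the adversary. Define
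$$
Q_i=\{v\in\mathbb R^q:\ \|v\|_2\le r,\ \langle c,v\rangle\ge0\text{ for all }c\in V_i\}.
$$
Let $O_i\subseteq Q_i$ be the open set obtained by making all these inequalities strict.

By Gordan's theorem of the alternative, a linear subspace $Y$ misses $O_i$ if and only if $Y^\perp$ meets $\operatorname{conv}(V_i)$. So Lemma 2(ii) gives:
$$
\text{a linear subspace of codimension at most }\kappa\text{ misses at most }N/L\text{ of the sets }O_i. \tag{2}
$$

### 3.2 Anchors and obstacles

Write points of $\mathbb R^{n-4}$ as $\xi=(s,u,v)\in\mathbb R\times\mathbb R^{n'}\times\mathbb R^q$, and let $T=[k']\times[n']$. We write $\mathbf e_j$ for standard basis vectors.

A *configuration* consists of positions $a=(a_\tau)_{\tau\in T}$, with $a_\tau\in[0,1/3]^q$, and a gap $\zeta\in(0,1/3)$. For $\tau=(\ell,j)\in T$ and $i\in[N]$, the anchor $\xi_\tau$ and the obstacle $F_{\tau,i}$ are
$$
\xi_\tau=(\ell/k',\ \mathbf e_j,\ a_\tau),\qquad F_{\tau,i}=\{\ell/k'\}\times\{\mathbf e_j\}\times(a_\tau+\zeta\mathbf e_1+Q_i).
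$$
They all lie in $[-1,1]^{n-4}$. We first show that a small network handles any $L$ types of obstacle.

**Lemma 3.** *For every configuration and every $I\subseteq[N]$ with $|I|\le L$, there is a real-valued one-hidden-layer ReLU network $\varphi$ with $6k'$ neurons such that, for all $\tau\in T$, we have $\varphi(\xi_\tau)=1/2$, and $\varphi\le-1/2$ on $F_{\tau,i}$ for all $i\in I$.*

**Proof.** Enlarge $I$ to size $L$, and let $\pi_1,\pi_2$ be a basis of the plane given by Lemma 2(i). Let $i\in I$ and $v\in\zeta\mathbf e_1+Q_i$. The plane contains some $c\in V_i$, and $\langle c,v\rangle\ge\zeta$. Hence $\langle\pi_1,v\rangle$ and $\langle\pi_2,v\rangle$ are not both zero.

For $\ell\in[k']$ and $b\in\{1,2\}$, define the affine function
$$
p_{\ell,b}(s,u,v)=\Big\langle\pi_b,\ v-\sum_{j}u_j\,a_{(\ell,j)}\Big\rangle+M\,(s-\ell/k').
$$
Take $M$ so large that $|p_{\ell,b}|\ge1$ on every anchor and obstacle whose first index differs from $\ell$.

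Both $p_{\ell,1}$ and $p_{\ell,2}$ vanish at the anchors $\xi_{(\ell,j)}$. They have no common zero on the compact sets $F_{(\ell,j),i}$ with $i\in I$. So there is $\lambda\ge1$ such that $\max_b|\lambda p_{\ell,b}|\ge1$ on all these sets.

Let $\Lambda(t)=\max\{0,1-|t|\}=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$. Then
$$
\varphi=\sum_{\ell=1}^{k'}\big(\Lambda(\lambda p_{\ell,1})+\Lambda(\lambda p_{\ell,2})\big)-\frac32
$$
has the required properties. ∎

We next show that no small family handles all types at once. For $Z\subseteq\mathbb R^{n-4}$, let
$$
\operatorname{err}(Z)=\frac12\Pr_\tau[\xi_\tau\notin Z]+\frac12\Pr_{\tau,i}[Z\cap F_{\tau,i}\ne\emptyset],
$$
where $\tau\in T$ and $i\in[N]$ are uniform and independent.

**Lemma 4.** *For every $L$ and every definable family $(Z_\theta)_{\theta\in\Theta}$ of subsets of $\mathbb R^{n-4}$, with $\Theta\subseteq\mathbb R^P$, there is a configuration in which*
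$$
\operatorname{err}(Z_\theta)\ge\frac12\Big(1-\frac P{P_0}\Big)-\frac1L\qquad\text{for all }\theta\in\Theta .
$$

**Proof.** Say that $\theta$ *serves* $\tau$ if $\xi_\tau\in Z_\theta$ and $Z_\theta$ misses $F_{\tau,i}$ for more than $N/L$ indices $i$. Each unserved $\tau$ contributes at least $(1-1/L)/(2|T|)$ to the error. Since $P_0=(\kappa+1)|T|$, it suffices to find a configuration in which every $\theta$ serves at most $P/(\kappa+1)$ indices $\tau$. Suppose that there is no such configuration.

*Closing the gap.* For $\tau=(\ell,j)$, let $G_{\theta,\tau}$ be the closure of
$$
\{v\in[0,1/3]^q:(\ell/k',\mathbf e_j,v)\in Z_\theta\}.
$$
Identify $T$ with a set of integers, and put $G_\theta=\bigcup_\tau\{\tau\}\times G_{\theta,\tau}$. Apply (T2) to the nonempty sets $G_\theta$. This gives a definable family $(G'_b)_{b\in\Theta'}$ with $\dim\Theta'\le P$. Write $G'_{b,\tau}$ for the slices of $G'_b$, and define
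$$
A_{b,\tau}=\big\{v\in G'_{b,\tau}:\ G'_{b,\tau}\cap(v+O_i)=\emptyset\text{ for more than }N/L\text{ indices }i\big\}.
$$
These sets also form a definable family. We claim:
$$
\text{for every }a\text{ there is }b\in\Theta'\text{ with }a_\tau\in A_{b,\tau}\text{ for more than }P/(\kappa+1)\text{ indices }\tau. \tag{3}
$$

Fix $a$ and let $\zeta\to0$ along a sequence. For each gap, choose a parameter $\theta_\zeta$ that serves more than $P/(\kappa+1)$ indices. Pass to a subsequence on which the served indices $\tau$ and the missed pairs $(\tau,i)$ are constant, and on which $G_{\theta_\zeta}$ converges in the Hausdorff metric. The limit is some $G'_b$.

If $\tau$ is served, then $a_\tau\in G'_{b,\tau}$. Suppose that $(\tau,i)$ is missed, and let $v\in a_\tau+O_i$. Since $O_i$ is open, a fixed open ball around $v$ lies in $a_\tau+\zeta\mathbf e_1+Q_i$ for all small $\zeta$. That ball is then disjoint from $G_{\theta_\zeta,\tau}$, so $v\notin G'_{b,\tau}$. This proves (3).

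*Counting dimensions.* We show that
$$
\dim A_{b,\tau}\le q-\kappa-1. \tag{4}
$$
Otherwise $A_{b,\tau}$ contains a $C^1$ submanifold of codimension at most $\kappa$. Let $v$ be a point of this submanifold, and let $Y$ be its tangent space there. By (2) and the definition of $A_{b,\tau}$, some index $i$ satisfies both
$$
Y\cap O_i\ne\emptyset\qquad\text{and}\qquad G'_{b,\tau}\cap(v+O_i)=\emptyset .
$$
Take a $C^1$ curve in the submanifold that leaves $v$ with velocity in $O_i$. For small positive times it lies in $v+O_i$. It also lies in $G'_{b,\tau}$, which is a contradiction. This proves (4).

By (3), the cube $[0,1/3]^{q|T|}$ is covered by the finitely many sets
$$
\{a:\ \exists b\in\Theta'\ \forall\tau\in T',\ a_\tau\in A_{b,\tau}\},\qquad T'\subseteq T,\quad|T'|>P/(\kappa+1).
$$
By (4) and (T1), each of them has dimension at most $P+q|T|-(\kappa+1)|T'|<q|T|$. This is impossible. ∎

### 3.3 The adversary

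It remains to realize the anchors and obstacles by a single adversary. In case (a) they will be faces of translates of one convex body. The next lemma is proved in Appendix A.

**Lemma 5.** *For every norm ball $B\subset\mathbb R^n$ and $\eta\in(0,1)$, there are linear coordinates $(\xi,t)\in\mathbb R^{n-2}\times\mathbb R^2$, a number $\beta>0$ and a radius $r\in(0,1/3]$ with the following property. Let $\psi(t)=t_1-\beta|t_2|$, and let $C_1,C_2,\dots$ be nonempty compact convex subsets of $\{\xi:\|\xi\|_2\le r\}$. Then there are a compact convex set $K$ with $B\subseteq K\subseteq(1+\eta)B$, and points $o_0,o_1,\ldots\in K$, such that:*

*(i) $\psi(t)\ge\beta\|\xi\|_2$ on $K-o_0$;*

*(ii) for each $j\ge1$, $\psi(t)\le0$ on $K-o_j$, and the set where equality holds is $C_j\times\{0\}$.*

**Proof of Theorem 1.** We prove case (a) here. Appendix B gives the changes for case (b).

Regard $\mathbb R^{n-4}$ as a coordinate subspace of $\mathbb R^{n-2}$. Apply Lemma 5 to the countably many sets $\{0\}\times\{0\}\times Q_i$, over all $L$ and all $i$. Write $o_{L,i}$ for the corresponding points. This defines $K$, independently of $m$ and $\mathcal G$.

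Fix $L$. Apply Lemma 4 to the family $Z_\theta=\{\xi\in\mathbb R^{n-4}:g_\theta(\xi,0)=+1\}$, and fix the resulting configuration. Define
$$
x_\tau^+=(\xi_\tau,0)-o_0,\qquad x_{\tau,i}^-=\big(\xi_\tau+(0,0,\zeta\mathbf e_1),\,0\big)-o_{L,i}.
$$
Let $\bar{\mathcal D}$ draw $\tau$ and $i$ uniformly, and then output $(x_\tau^+,+1)$ or $(x_{\tau,i}^-,-1)$ with equal probability. The set $\mathcal U(x_\tau^+)$ contains $(\xi_\tau,0)$, and $\mathcal U(x_{\tau,i}^-)$ contains $F_{\tau,i}\times\{0\}$. Therefore
$$
\mathrm R_{\mathcal U}(g_\theta;\bar{\mathcal D})\ \ge\ \operatorname{err}(Z_\theta)\ \ge\ \frac12\Big(1-\frac P{P_0}\Big)-\frac1L\qquad\text{for all }\theta. \tag{5}
$$

*Realizable pieces.* For $\mathbf i=(i_1,\dots,i_L)\in[N]^L$, define $\mathcal D_{\mathbf i}$ in the same way as $\bar{\mathcal D}$, except that $i=i_l$ for a uniform position $l\in[L]$. We check that $\mathcal D_{\mathbf i}$ is robustly realizable.

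Take $\varphi$ from Lemma 3 for $I=\{i_1,\dots,i_L\}$, and let it ignore the two additional coordinates of $\xi$. For $\nu>0$, consider
$$
f(\xi,t)=\psi(t)+\nu\,\varphi(\xi).
$$
Since $\psi$ takes four neurons, $f$ has $6k'+4\le k$ neurons.

On $\mathcal U(x_\tau^+)$, Lemma 5(i) gives
$$
f\ \ge\ \nu/2+\big(\beta-\nu\operatorname{Lip}(\varphi)\big)\|\xi-\xi_\tau\|_2 .
$$
This is positive when $\nu$ is small.

On $\mathcal U(x_{\tau,i}^-)$ with $i\in I$, we have $\psi\le0$, so $f<0$ wherever $\varphi<0$. The rest of this set is compact and disjoint from $F_{\tau,i}\times\{0\}$. By Lemma 5(ii), $\psi$ is at most a negative constant there, so again $f<0$ when $\nu$ is small. There are finitely many examples, so one $\nu$ works for all of them.

*Averaging.* The last step is the standard one for proper learners (Montasser et al., 2019; Bousquet et al., 2020). Draw $\mathbf i$ uniformly. Then draw $m$ training examples and one test example from $\mathcal D_{\mathbf i}$.

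With probability at least $1-m/L$, the position $l$ of the test example differs from those of all the training examples. Conditionally on this event, the test example has law $\bar{\mathcal D}$ and is independent of the learner's output. By (5),
$$
\mathbb E_{\mathbf i}\,\mathbb E_{S\sim\mathcal D_{\mathbf i}^m}\,\mathrm R_{\mathcal U}(\mathcal A(S);\mathcal D_{\mathbf i})\ \ge\ \frac12\Big(1-\frac P{P_0}\Big)-\frac{m+1}L .
$$
Some $\mathbf i$ attains at least this average. Taking $L\ge(m+1)/\varepsilon$ and using (1) completes the proof. ∎

## 4 A Vote of $2n+1$ Models is Sufficient

We now show that the factor $n$ in Theorem 1 is the worst possible, for every tame class and every adversary. For odd $M$, let $\operatorname{Maj}_M(\mathcal H)$ be the family of majority votes of $M$ members of $\mathcal H$. If $\mathcal H$ is tame with $W$ parameters, then this family is tame with $MW$ parameters.

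**Theorem 6.** *Let $\mathcal H$ be a tame family on $\mathbb R^n$. For every $\mathcal X\subseteq\mathbb R^n$ and every adversary $\mathcal U$, the family $\operatorname{Maj}_{2n+1}(\mathcal H)$ robustly learns $\mathcal H$ in the agnostic setting. Moreover, $\operatorname{Maj}_{8n-1}(\mathcal H_{n,k})$ robustly learns $\mathcal H_{n,k}$ in the agnostic setting from $\operatorname{poly}(n,k,1/\varepsilon,\log(1/\delta))$ examples.*

Earlier learners use a number of voters at least proportional to the dual VC dimension $d^*$, which can grow without bound in a fixed input dimension. To remove this dependence, we first learn a vote with a very large margin and then sparsify it.

The first step is the compression argument of Moran and Yehudayoff (2016) and Montasser et al. (2019), with the margin made explicit. Its proof is in Appendix C. For a finitely supported distribution $\mu$ on $\mathcal H$, write $\mu(z,y)=\Pr_{h\sim\mu}[h(z)\ne y]$.

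**Lemma 7.** *Let $\mathcal H$ have VC dimension $d$ and dual VC dimension $d^*$, and let $\gamma\in(0,1/2)$. For every adversary $\mathcal U$ there is a rule that, from $\operatorname{poly}(d,d^*,1/\gamma,1/\varepsilon,\log(1/\delta))$ examples of any $\mathcal D$, outputs a finitely supported $\mu$ such that, with probability at least $1-\delta$,*
$$
\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):\mu(z,y)>\gamma\big]\ \le\ \inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)+\varepsilon .
$$

The second step uses double sampling with a very long second sample, as in the $\varepsilon$-net bound of Komlós, Pach, and Woeginger (1992).

**Lemma 8.** *Suppose that any $J\ge1$ members of $\mathcal H$ realize at most $(BJ)^D$ patterns on $\mathcal X$, where $B\ge1$. Let $s>D$ be an integer, and put*
$$
M=2s-1,\qquad\gamma=\frac1{2M}\big(5(BM)^D\big)^{-1/(s-D)}.
$$
*Then for every finitely supported $\mu$ there is $g\in\operatorname{Maj}_M(\mathcal H)$ such that $g(z)=y$ whenever $\mu(z,y)\le\gamma$.*

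**Proof.** Let $J=M+\lfloor1/(2\gamma)\rfloor$, and draw $h_1,\dots,h_J$ independently from $\mu$. Let $\mathcal E$ be the event that at least $s$ of $h_1,\dots,h_M$ err on some $(z,y)$ with $\mu(z,y)\le\gamma$. It suffices to show that $\Pr[\mathcal E]<1$.

Condition on $h_1,\dots,h_M$ in $\mathcal E$, and fix such a pair $(z,y)$. By a union bound, none of $h_{M+1},\dots,h_J$ errs on it with probability at least $1/2$. Thus $\Pr[\mathcal E]\le2\Pr[\mathcal E']$, where $\mathcal E'$ is the event that some error set $\{j\le J:h_j(z)\ne y\}$ has at least $s$ elements and lies inside $[M]$.

There are at most $2(BJ)^D$ error sets. Under a random permutation of the sample, a fixed set with at least $s$ elements falls inside $[M]$ with probability at most $(M/J)^s$. Since $J\ge1/(2\gamma)$,
$$
\Pr[\mathcal E]\ \le\ 4(BJ)^D(M/J)^s\ \le\ 4(BM)^D(2M\gamma)^{s-D}\ =\ 4/5 .\qquad∎
$$

**Proof of Theorem 6.** By (T3), Lemma 8 applies with $D=n$ and $s=n+1$. It gives $M=2n+1$ and some $\gamma>0$. The pattern bound also shows that $d^*$ is finite, and hence so is $d$ (Assouad, 1983).

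Learn $\mu$ by Lemma 7 with this $\gamma$, and output the vote $g$ from Lemma 8. If $g$ errs at some $z\in\mathcal U(x)$, then $\mu(z,y)>\gamma$. So the guarantee of Lemma 7 bounds the robust risk of $g$.

For $\mathcal H_{n,k}$, the $Jk$ neurons of $J$ networks have at most $(Jk+1)^n$ activation patterns. On the region of each pattern the $J$ outputs are affine, so they realize at most $(J+1)^n$ sign patterns there. We may therefore take $D=2n$ and $B=2k$.

With $s=4n$, this gives $M=8n-1$ and $1/\gamma=O(kn^2)$. The same count gives $d^*=O(n\log(nk))$, and $d=O(W\log W)$ by Bartlett et al. (2019). The sample size in Lemma 7 is therefore polynomial. ∎

## 5 The Parameter Complexity of Robust Learning

Let $P^*(\mathcal H)$ be the least $P$ such that, for every adversary, some tame family with $P$ parameters robustly learns $\mathcal H$. Combining Theorems 1 and 6 gives the following.

**Corollary 9.** *For $n\ge24$ and $k\ge10$, in both the realizable and the agnostic setting,*
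$$
\frac{nW}{600}\ \le\ P^*(\mathcal H_{n,k})\ \le\ (2n+1)W .
$$
*The same bounds hold if only adversaries $\mathcal U(x)=x+K$, with $K$ a convex body, are allowed.*

**Ensembles and distillation.** An ensemble of members of $\mathcal H_{n,k}$, combined by any fixed tame rule, needs $\Omega(n)$ members. Distilling it into a model with $o(nW)$ parameters cannot preserve its guarantee, because the composite procedure would contradict Theorem 1.

At constant confidence, the bagging rule of Montasser (2026) uses $O(d^*)=O(n\log(nk))$ networks. So besides having optimal sample complexity, it has optimal size up to a logarithmic factor.

**Deep networks.** A ReLU network with $\ell$ hidden layers of width $3n+2$ can simulate $\mathcal H_{n,n\ell}$. In each layer, $2n$ neurons carry the input, two carry a running sum, and $n$ compute new units. This class has $W=\Theta(n^2\ell)$ parameters. By Theorems 1 and 6, it again has $P^*=\Theta(nW)$, at every depth.

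**Other activations.** Let $\tilde\sigma$ be softplus, GELU or SiLU. Then $\tilde\sigma(\lambda t)/\lambda\to\sigma(t)$ uniformly as $\lambda\to\infty$. The networks in the proof of Theorem 1 are bounded away from zero on the relevant perturbation sets. So Corollary 9 also holds for these activations.

## 6 Discussion and Future Directions

The existence of a small robust model does not imply that a small robust model can be learned. For neural networks, the improperness discovered by Montasser et al. can require multiplying the number of parameters by the input dimension. No tame architecture avoids this, and a plain majority vote never needs more.

Both adversaries in Theorem 1 contain an object of unbounded complexity: the body $K$ in (a), and the instance space in (b). This cannot be avoided. If the relation $z\in\mathcal U(x)$ is definable, as for $\ell_p$ balls on $\mathbb R^n$, then the robust loss class is definable and has finite VC dimension. Robust empirical risk minimization then succeeds given enough data.

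Theorem 1 shows that this guarantee does not survive an arbitrarily small convex deformation of the ball, or a restriction to a set of valid inputs. For exact $\ell_p$ balls on $\mathbb R^n$, we do not know the trade-off between the number of parameters and the number of examples.

Our body $K$ is not centrally symmetric. The proof uses this, since a vertex of one translate has to touch many different faces of other translates. Is the factor $n$ still necessary when $K$ is the ball of a norm?

Finally, we have not optimized the constant $600$. It would be interesting to find the exact ratio $P^*/(nW)$, and to decide whether $O(nW)$ parameters and optimal sample complexity can be achieved at the same time.

## Appendix A: The Convex Perturbation Set

**Proof of Lemma 5.** Choose a point $e$ on the boundary of $B$, and a linear functional $t_1$ with $t_1(e)=1$ and $|t_1|\le1$ on $B$. Complete $t_1$ to a coordinate system by functionals $(\xi,t_2)$ that vanish at $e$.

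Let $C$ bound $|t_2|+\|\xi\|_2$ on $2B$. Put $R=1+\eta/2$ and $\beta=\eta/(2C)$. For $b\in(0,1)$ and $b_j=b/j$, define
$$
o_0=\big(0,(-R,0)\big),\qquad o_j=\big(0,(R-b_j^2,\ b_j)\big)\quad(j\ge1).
$$
The point $Re$ is interior to $(1+\eta)B$. So we can choose $b<\beta/2$ and $r\le1/3$ small enough that $o_j+(\xi,0)\in(1+\eta)B$ for all $j\ge1$ and all $\|\xi\|_2\le r$.

Let $K$ be the closed convex hull of the following generators: the ball $B$, the point $o_0$, and the sets $\Phi_j=o_j+C_j\times\{0\}$. Then $B\subseteq K\subseteq(1+\eta)B$.

For (i), every generating point other than $o_0$ satisfies
$$
t_1+R\ \ge\ \eta/2\ \ge\ \beta\big(|t_2|+\|\xi\|_2\big).
$$
The inequality $t_1+R\ge\beta(|t_2|+\|\xi\|_2)$ also holds at $o_0$, and it defines a closed convex set. Hence it holds on $K$, which is (i).

For (ii), consider the functional $\lambda_j=t_1+2b_jt_2$. On $\Phi_l$ it equals $R+b_j^2-(b_j-b_l)^2$. On $B$ it is at most $1+2bC<R$, and at $o_0$ it equals $-R$.

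The numbers $b_l$ with $l\ne j$ are bounded away from $b_j$. So $\lambda_j$ is bounded away from its value on $\Phi_j$ on all the other generators. It therefore attains its maximum over $K$ exactly on $\Phi_j$.

On $K-o_j$ we thus have $\lambda_j\le0$. Since $2b_j<\beta$,
$$
\psi(t)=\lambda_j(t)-\big(\beta|t_2|+2b_jt_2\big)\le\lambda_j(t)\le0 .
$$
Equality forces $\lambda_j(t)=0$, that is, $(\xi,t)\in C_j\times\{0\}$. Conversely, $\psi$ vanishes on that set. ∎

## Appendix B: The $\ell_\infty$ Adversary

**Proof of Theorem 1(b).** Take $r=1/3$, $\Xi=[-1,1]^{n-4}$ and $J=(1/4,1/2)$. Let $\mathcal F$ consist of $\Xi$ together with all the obstacles, over all $L$ and all configurations.

The cosets of $\mathbb Q$ split $J$ into continuum many disjoint dense sets. Assign distinct such sets $J^-(F)$ to the members $F$ of $\mathcal F$. Likewise, assign distinct such sets $J^+(\xi)$ to the points $\xi$ of $\Xi$. For $t,t'\in J$, write
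$$
z(\xi,t,t')=(\xi,\,t,\,-t,\,t',\,-t'),
$$
$$
x^-(t)=(0,\,1+t,\,1-t,\,0,\,0),\qquad x^+(t')=(0,\,0,\,0,\,1+t',\,1-t').
$$
The instance space $\mathcal X$ consists of all the points $x^-(t)$ and $x^+(t')$, together with the points $z(\xi,t,t')$ such that $\xi\in F\in\mathcal F$, $t\in J^-(F)$ and $t'\in J^+(\xi)$.

The inequalities $|1+t-\tilde t|\le1$ and $|1-t+\tilde t|\le1$ hold together only when $\tilde t=t$. Hence, for $t\in J^-(F)$ and $t'\in J^+(\xi)$,
$$
\mathcal U(x^-(t))=x^-(J)\cup\{z(\tilde\xi,t,\tilde t):\tilde\xi\in F,\ \tilde t\in J^+(\tilde\xi)\},
$$
$$
\mathcal U(x^+(t'))=x^+(J)\cup\{z(\xi,\tilde t,t'):\tilde t\in J^-(\tilde F)\text{ for some }\tilde F\in\mathcal F\text{ containing }\xi\}.
$$
In both formulas $\tilde t$ ranges over a dense subset of $J$. In the second formula this is because $\Xi\in\mathcal F$.

*The definable family.* For each $\theta$ and each $\xi\in\Xi$, define
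$$
\operatorname{Row}(\theta,\xi)=\{t'\in J:\ g_\theta(z(\xi,t,t'))=+1\text{ for a dense set of }t\in J\},
$$
$$
\operatorname{Col}(\theta,\xi)=\{t\in J:\ g_\theta(z(\xi,t,t'))=-1\text{ for a dense set of }t'\in J\}.
$$
By (T1), there is $C$ such that any of these sets with more than $C$ points contains an interval.

The two sets cannot both contain an interval. If they did, a definable set and its complement would both be dense in a rectangle. But one of the two has dimension two there, and so contains an open set.

Let $Z_\theta=\{\xi\in\Xi:|\operatorname{Row}(\theta,\xi)|>C\}$. This is a definable family with $P$ parameters, and it has two properties.

- If $\xi\notin Z_\theta$, then $g_\theta$ is robustly correct on at most $C$ of the examples $(x^+(t'),+1)$ with $t'\in J^+(\xi)$. This is because each such $t'$ lies in $\operatorname{Row}(\theta,\xi)$.
- If there is a point $\xi\in Z_\theta\cap F$, then $g_\theta$ is robustly correct on at most $C$ of the examples $(x^-(t),-1)$ with $t\in J^-(F)$. This is because each such $t$ lies in $\operatorname{Col}(\theta,\xi)$.

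*The distributions.* Fix $L$, and take the configuration given by Lemma 4 for $(Z_\theta)$. We may assume that $C$ is a positive integer. Choose $CL$ values from each $J^+(\xi_\tau)$ and from each $J^-(F_{\tau,i})$.

Define $\bar{\mathcal D}$ and $\mathcal D_{\mathbf i}$ as in case (a), with two replacements. In place of $x_\tau^+$, use $x^+(t')$, with $t'$ uniform among the values chosen from $J^+(\xi_\tau)$. In place of $x_{\tau,i}^-$, use $x^-(t)$, with $t$ uniform among the values chosen from $J^-(F_{\tau,i})$. The two properties above give
$$
\mathrm R_{\mathcal U}(g_\theta;\bar{\mathcal D})\ge\operatorname{err}(Z_\theta)-1/L .
$$

To realize $\mathcal D_{\mathbf i}$, take $\varphi$ from Lemma 3 and a large $M$, and use
$$
f(z)=\varphi(z_1,\dots,z_{n-4})-M\sigma(z_{n-3}-1)+M\sigma(z_{n-1}-1).
$$
This network has $6k'+2\le k$ neurons. It equals $\varphi(\xi)$ at every point $z(\xi,t,t')$. It is at most $-1/2$ on $x^-(J)$ and at least $1/2$ on $x^+(J)$. So it has zero robust risk on $\mathcal D_{\mathbf i}$.

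The averaging step of case (a) now applies unchanged, with $L\ge(m+2)/\varepsilon$. ∎

## Appendix C: Learning a Vote with Large Margin

**Proof of Lemma 7.** Fix a map $\operatorname{RERM}$ that returns a robustly consistent member of $\mathcal H$ whenever one exists. Define the loss
$$
\ell(\mu;x,y)=\mathbb 1[\exists z\in\mathcal U(x):\mu(z,y)>\gamma].
$$

*Compression.* Let $S'$ be a nonempty robustly realizable sample, and let
$$
S'_{\mathcal U}=\{(z,y):(x,y)\in S',\ z\in\mathcal U(x)\}.
$$
We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987). It gives $m_0=O((d/\gamma)\log(1/\gamma))$ with the following property. For every finitely supported distribution on $S'_{\mathcal U}$, there are $m_0$ points of $S'_{\mathcal U}$ such that each $h\in\mathcal H$ that is correct on them has error at most $\gamma/2$.

These points are perturbations of $m_0$ examples of $S'$, and $\operatorname{RERM}$ applied to those examples is correct on them. So the finite class
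$$
\hat{\mathcal H}=\{\operatorname{RERM}(A):A\in(S')^{m_0}\}
$$
contains a hypothesis with error at most $\gamma/2$ under each such distribution.

The points of $S'_{\mathcal U}$ have finitely many error patterns on $\hat{\mathcal H}$. By the minimax theorem, there is a distribution $\mu_0$ on $\hat{\mathcal H}$ with $\mu_0(z,y)\le\gamma/2$ throughout $S'_{\mathcal U}$. By uniform convergence for the dual class, some $m_1=O(d^*/\gamma^2)$ draws from $\mu_0$ have an empirical distribution $\mu$ with $\mu(z,y)\le\gamma$ throughout $S'_{\mathcal U}$.

Thus $\mu$ has zero loss on $S'$, and it is a fixed function of a sequence of $c=m_0m_1$ examples from $S'$.

*Generalization.* Given $S\sim\mathcal D^m$, let $S'$ be a largest robustly realizable subsequence, as in David, Moran, and Yehudayoff (2016). Output the distribution $\mu$ constructed above, or a fixed distribution if $S'$ is empty. The empirical loss of $\mu$ on $S$ is at most the empirical robust risk of every $h\in\mathcal H$.

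For each of the $m^c$ sequences of indices, the remaining examples are independent of the corresponding $\mu$. Apply Hoeffding's inequality to each sequence and take a union bound. Apply it once more to a fixed $h\in\mathcal H$ whose robust risk is within $\varepsilon/2$ of the infimum. For $m\ge2c$, with probability at least $1-\delta$,
$$
\mathbb E_{(x,y)\sim\mathcal D}\,\ell(\mu;x,y)\ \le\ \inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)+\frac\varepsilon2+O\!\left(\sqrt{\frac{c\log m+\log(2/\delta)}{m}}\right).
$$
The last term is at most $\varepsilon/2$ for some $m$ that is polynomial in $c$, $1/\varepsilon$ and $\log(1/\delta)$. ∎
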